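\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\addr}{\mathrm{addr}}
\newcommand{\Id}{\mathrm{Id}}

\title{On the Smallest Memorizing ReLU Networks\\ and How They Generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the interpolation threshold of feedforward ReLU networks with real weights and skip connections, including its constant, and the test error at that threshold. For $N$ samples from any distribution that satisfies a mild regularity condition, the smallest memorizing network has $(6HN+o(N))^{1/3}$ neurons, where $H$ is the conditional entropy of the label given the input. The test error of \emph{every} such network converges to that of the nearest neighbor rule, which is at most twice the Bayes error. Both facts follow from a characterization of all the limiting training and test behaviors of networks with $\Theta(N^{1/3})$ neurons, which also yields an explicit double descent curve. The main ingredient is that $U$ neurons store $(1/6+o(1))U^3$ bits and no more. This is also their VC dimension, so memorizing every separated set costs the same as shattering a single set, up to a factor $1+o(1)$. The results extend to joint budgets of $U$ neurons and $W\gg U$ parameters.
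\end{abstract}

\section{Introduction}

A network that fits noisy training data has to store the noise. The literature on memorization asks how large the network must be in order to do so. The literature on overfitting and double descent \cite{belkin,mallinar} asks what the stored noise does to predictions on new inputs. The two meet at the \emph{interpolation threshold}, the smallest size at which the training set can be fitted.

Vardi, Yehudai and Shamir \cite{vardi} showed that this threshold is surprisingly low. Deep ReLU networks fit $N$ separated points with $\tilde O(\sqrt N)$ parameters, and VC dimension bounds allow only a logarithmic improvement. They left open whether memorizing all such sets is exactly as hard as shattering one set, and what a low threshold implies for generalization and double descent.

Bounds on the order of magnitude cannot determine the test error at the threshold. We will see that with $10\%$ label noise, every smallest memorizing network has limiting test error $18\%$. With only a quarter more neurons, the errors of memorizing networks range from about $10\%$ to about $47\%$. So the constant matters, and we ask:

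\begin{quote}
\emph{Where exactly is the interpolation threshold of ReLU networks? How do the networks at this threshold, and on either side of it, generalize?}
\end{quote}

We answer both questions for networks on an arbitrary feedforward graph, with no restriction on the weights or the depth.

\begin{theorem}[informal statement]\label{thm:informal}
Draw $N$ samples from a distribution on $\reals^d\times\{1,\dots,C\}$ that satisfies the mild condition (\ref{eq:regular}). Let $\eta(y|\bx)$ be the conditional law of the label, and let $H=H(Y|X)$ be its conditional entropy in bits. Almost surely, as $N\to\infty$:
\begin{enumerate}
\item The smallest ReLU network that memorizes the samples has $(6HN+o(N))^{1/3}$ neurons.
\item The test error of every smallest memorizing network converges to $1-\E\sum_y\eta(y|X)^2$.
\end{enumerate}
\end{theorem}

The limit in the second part is the asymptotic error of the nearest neighbor rule, which is at most twice the Bayes error \cite{coverhart}. No teacher network, margin or smoothness of $\eta$ is assumed.

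The theorem rests on an exact count of what a network can store. Networks with $U$ neurons and $W\gg U$ parameters hold $(1+o(1))K(W,U)$ bits, where
\begin{equation}\label{eq:K}
K(W,U):=\sum_{k=1}^U\min\{W,\,k^2/2\}~.
\end{equation}
This is about $U^3/6$ when $W$ is unrestricted, and about $WU$ when $W\ll U^2$. The same quantity is the VC dimension, and the number of arbitrary separated points with binary labels that can be memorized (Sections~\ref{sec:memorization} and~\ref{sec:optimal}). Reaching it requires a construction in which the same neuron selects a weight for some inputs, reads a weight for others, and extracts bits for still others.

We then characterize which pairs of training and test behaviors are possible when $K(W,U)$ is proportional to $N$. The only constraint is a single relative entropy inequality (Theorem~\ref{thm:main}). Theorem~\ref{thm:informal} is one consequence. Another is a double descent curve in closed form. Under label noise, the test error of empirical risk minimization rises from the Bayes error to the nearest neighbor error as the size approaches the threshold. Past the threshold, the error of the best minimizer falls back to the Bayes error (Section~\ref{sec:descent}). For layered networks with the fewest parameters, which is the setting of \cite{vardi}, we obtain a weaker conclusion with an unspecified constant: their overfitting is tempered (Section~\ref{sec:parameters}).

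\subsection*{Related work}

\paragraph{Memorization -- upper bounds.}
Baum \cite{baum} memorized points in general position with $\lceil N/d\rceil$ threshold neurons. With more layers, about $\sqrt N$ neurons suffice \cite{huang,yun,vershynin,rajput}. Park et al.\ \cite{park} were the first to use $o(N)$ parameters, and Vardi et al.\ \cite{vardi} reached $\tilde O(\sqrt N)$. Yang and Yang \cite{yang} give width--depth trade-offs for separated data. In fixed dimension, all these constructions use $\tilde\Omega(\sqrt N)$ neurons. Like the last three works, we use bit extraction, which goes back to \cite{bmm}, and we implement it with the tent map \cite{telgarsky,vardi}.

\paragraph{Memorization -- lower bounds.}
The VC dimension of ReLU networks is $O(W^2)$ \cite{goldberg} and $O(WU)$ \cite{bhlm}, hence $O(U^3)$ in fixed dimension. Our counting argument combines the two methods of \cite{bhlm}, namely counting layer by layer and enumerating activation patterns, so as to obtain the leading constant. Some separation of the inputs is needed for memorization with $o(N)$ parameters \cite{sontag,siegel}.

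\paragraph{Overfitting of minimal models.}
The closest results are due to Manoj and Srebro \cite{manoj}, for the shortest interpolating program, and to Harel et al.\ \cite{harel}, for minimal threshold networks with binary weights. Both obtain tempered overfitting in the sense of \cite{mallinar}, with limiting error $2p(1-p)$ under independent label noise $p$ and suitable assumptions. We take from them the principle that storing the noise at its entropy determines the test error. In those models, size is directly a description length. A real weight has no description length, and its usable information depends on the rest of the network. This is the difficulty that (\ref{eq:K}) resolves.

Nakkiran and Bansal \cite{nakkiran} observed that trained interpolating classifiers tend to reproduce the label distribution on test data. Corollary~\ref{cor:smallest} proves a statement of this kind for the smallest networks. Exact double descent curves are known for linear and random feature regression \cite{hastie,mei}, and a trade-off between size, training error and test error for linear predictors appears in \cite{ghosh}.

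\paragraph{Circuits and coding.}
Matching a counting bound up to a factor $1+o(1)$ is a classical goal in circuit complexity. See Lupanov \cite{lupanov} for threshold circuits, and Pippenger \cite{pippenger} for the role of entropy and rate--distortion theory. Our coding stage uses standard tools: random codes \cite{coverthomas}, and the splitting into buckets that is used in retrieval data structures \cite{dp}. Limited independence is also used for memorization in \cite{harel}.

\section{Preliminaries}

\subsubsection*{Notations}
Logarithms, entropies and the relative entropy $\KL$ are in base $2$. We write $H_2$ for the binary entropy function and $[n]$ for $\{1,\dots,n\}$. The dimension $d\ge1$ and the number of classes $C\ge2$ are fixed, and implicit constants may depend on them. Convergence of probability measures means weak convergence, and $\nu(g)$ stands for $\int g\,d\nu$.

\subsubsection*{Neural Networks}
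Let $\sigma(z)=\max\{0,z\}$. A \emph{network with $U$ neurons} computes
\[
h_k=\sigma\Big(b_k+\ba_k^\top\bx+\sum_{l<k}w_{kl}h_l\Big)\quad(k\in[U]),\qquad
F(\bx)=b_0+\ba_0^\top\bx+\sum_{l\le U}w_{0l}h_l~.
\]
This is the general feedforward model of the VC dimension literature \cite{ab,bhlm}. Layered networks, as in \cite{vardi}, are the special case without skip connections. The \emph{parameters} are the non-zero weights and biases. We denote by $\Fcal(W,U)$ the networks with at most $W$ parameters and at most $U$ neurons, where $1\le W\le\infty$.

The predicted label $\hat F(\bx)$ is the element of $[C]$ nearest to $F(\bx)$, with ties broken downwards. Training and test errors refer to $\hat F$. We say that $F$ \emph{memorizes} the samples if $F(\bx_i)=y_i$ for all $i$. Our lower bounds and our conclusions on generalization use only $\hat F(\bx_i)=y_i$.

\subsubsection*{Budgets}
Put $\bar W=\min\{W,U^2/2\}$ and $S=\lfloor\sqrt{2\bar W}\rfloor\le U$. Summing (\ref{eq:K}) gives
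\begin{equation}\label{eq:Kform}
K(W,U)=\tfrac12S^2U-\tfrac13S^3+O(SU),\qquad \tfrac13\bar WU\le K(W,U)\le\bar WU~.
\end{equation}
A \emph{budget of rate} $\alpha\in(0,\infty)$ is a sequence $(W_N,U_N)$ with $K(W_N,U_N)/N\to\alpha$ and $W_N/U_N\to\infty$. We write $\Fcal_N=\Fcal(W_N,U_N)$. Note that $U_N$ is $\Omega(N^{1/3})$ and $O(N)$. The two main examples are:
\begin{itemize}
\item $W_N=\infty$ and $U_N\sim(6\alpha N)^{1/3}$.
\item $N^{1/3}\ll U_N\ll N^{1/2}$ and $W_N\sim\alpha N/U_N$.
\end{itemize}

\subsubsection*{Input Data Samples}
In Sections~\ref{sec:memorization} and~\ref{sec:optimal} the samples are deterministic. From Section~\ref{sec:generalization} on, they are the first $N$ terms of an i.i.d.\ sequence with law $\Dcal$ on $\reals^d\times[C]$. We write $(X,Y)\sim\Dcal$, and let $X'$ be an independent copy of $X$. Our only assumption is that for some $\gamma>0$ and all large $t$,
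\begin{equation}\label{eq:regular}
\Pr\left(\|X\|\ge t\right)+\Pr\left(\|X-X'\|\le1/t\right)\le t^{-\gamma}~.
\end{equation}
This says that the samples are polynomially bounded and separated. It holds for Gaussians, and for bounded densities on a cube or on a compact submanifold of positive dimension. The conditional law $\eta(y|\bx)$ is an arbitrary measurable function, and $H=\E\log(1/\eta(Y|X))$.

\section{Memorization Using $(6N\log C)^{1/3}$ Neurons}\label{sec:memorization}

We begin with worst-case data.

\begin{theorem}\label{thm:memorize}
Fix $\gamma>0$ and a budget of rate $\alpha>\log C$. The following holds for all large $N$. Let $(\bx_1,y_1),\dots,(\bx_N,y_N)\in\reals^d\times[C]$ satisfy $\|\bx_i\|\le r$ and $\|\bx_i-\bx_j\|\ge\delta$ for $i\ne j$, where $r/\delta\le N^\gamma$. Then some $F\in\Fcal_N$ memorizes the samples. In particular, $(1+o(1))(6N\log C)^{1/3}$ neurons suffice.
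\end{theorem}

\begin{remark}[Precision]
The weights have large bit complexity. As observed in \cite{vardi}, this cannot be avoided when the number of parameters is polynomially smaller than $N$.
\end{remark}

\subsection{Proof Intuition}
The proof, given in Appendix~\ref{app:memorization}, has three stages. The first two use only polylogarithmically many neurons.

\textbf{Stage I:} We replace the input by a \emph{key} of $O(\log N)$ bits, which names its cell in a fine grid.

\textbf{Stage II:} We encode the labels in a table of $(1+o(1))N\log C$ bits. There is no room to store the keys, and the network can afford to read the table only once. We therefore hash the keys into buckets of size about $\log^2N$, and store one word per bucket. The word is the index of a codeword, in a fixed pseudorandom code, that gives the right labels to all the samples in the bucket.

\textbf{Stage III:} We store the table in the weights. The natural design has three groups of neurons: two groups joined by a dense matrix of weights, and a third that extracts bits from the selected weight. With $U/3$ neurons in each group it stores $U^3/27$ bits, which has the right order but the wrong constant.

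Instead, we use one chain of $U$ neurons and let the role of each neuron depend on the input. The edge from neuron $j$ to neuron $i$ stores about $U-i$ bits. To read it, we switch off the neurons before $i$, except for $j$. Neuron $i$ then holds the stored number, and almost every later neuron applies the tent map once, exposing one more bit.

Two obstacles arise. First, the later neurons have stored weights of their own, which disturb the extraction. We scale the stored weights entering neuron $k$ by $\varepsilon^k$, and give neuron $j$ an amplitude proportional to $\varepsilon^{-i}$. Then the disturbance after neuron $i$ is negligible. Second, we cannot afford a switch for each neuron. We group the neurons into blocks, and control each block by the three coefficients of a quadratic polynomial. The total number of stored bits is about $\sum_i i(U-i)\approx U^3/6$.

\section{On the Optimal Number of Neurons}\label{sec:optimal}

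Let $\Pi(m)$ be the largest number of vectors $(\hat F(\bx_1),\dots,\hat F(\bx_m))$ that $\Fcal(W,U)$ realizes on $m$ points.

\begin{theorem}\label{thm:count}
For all $W,U,m\ge1$,
\[
\log\Pi(m)\le K(W,U)\left(1+O\left(\frac{\log(2mU)}{\sqrt U}\right)\right).
\]
\end{theorem}

\begin{proof}
We use Warren's bound. Given $M$ polynomials $f_1,\dots,f_M$ of degree at most $D\ge1$ in $w$ real variables, the vector $(\one[f_i>0])_i$ takes at most $2(2eMD)^w$ values. This follows from \cite[Theorem 8.3]{ab} when $1\le w\le M$, and is trivial otherwise.

A network has $O(\bar W)$ parameters among $O(U^2)$ possible positions. So there are $2^{O(\bar W\log(2U))}$ choices for their positions, and we fix one. Let $w_k$ be the number of parameters that enter neurons $1,\dots,k$. Then $w_k\le\min\{W,\,k^2/2+(d+1)k\}$, and hence $\sum_kw_k\le K(W,U)+O(\bar W)$.

Split the neurons into consecutive blocks of size $t=\lceil\sqrt U\rceil$, the last possibly shorter. Consider a block that ends at neuron $k$, and fix which neurons of the earlier blocks are active on each of the $m$ points. Choose a point, a neuron of the block, and a hypothetical activation pattern for its predecessors within the block. The input to that neuron is then a polynomial of degree at most $U$ in $w_k$ parameters. There are fewer than $m2^t$ such polynomials, and their signs determine the true activations of the block on all the points. Thus the block multiplies the number of activation patterns by at most $2(2em2^tU)^{w_k}$.

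Since $w_k$ is non-decreasing, $tw_k$ is at most the sum of $w_l$ over the next block, whenever that block is full. The sum of $tw_k$ over the ends of all blocks is therefore at most $\sum_lw_l+O(t\bar W)$. Finally, once all activations are fixed, the labels are determined by the signs of $m(C-1)$ polynomials of degree at most $U+1$. Altogether,
\[
\log\Pi(m)\le K(W,U)+O\big(\bar W\sqrt U\log(2mU)\big),
\]
and the claim follows from (\ref{eq:Kform}).
\end{proof}

For a budget of rate $\alpha<\log C$, the theorem shows that on \emph{any} $N$ points only an exponentially small fraction of the labelings can be memorized. So the constant in Theorem~\ref{thm:memorize} is optimal.

\begin{corollary}
As $U\to\infty$ and $W/U\to\infty$, the VC dimension of $\Fcal(W,U)$ is $(1+o(1))K(W,U)$. In particular, ReLU networks with $U$ neurons have VC dimension $(1/6+o(1))U^3$.
\end{corollary}

\begin{proof}
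Take $C=2$ and $\epsilon\in(0,1)$. Eventually, Theorem~\ref{thm:memorize} shatters $\lfloor(1-\epsilon)K\rfloor$ equally spaced points on a line, while Theorem~\ref{thm:count} gives $\Pi(m)<2^m$ for $m=\lceil(1+\epsilon)K\rceil$.
\end{proof}

Thus, for all these budgets, the easiest set of $N$ points and the hardest separated set require the same size up to a factor $1+o(1)$.

\section{Generalization of the Smallest Networks}\label{sec:generalization}

We describe a network by two probability measures on $\reals^d\times[C]\times[C]$. Its \emph{training law} $\hat\nu_F$ is the empirical distribution of $(\bx_i,y_i,\hat F(\bx_i))$ over $i\in[N]$. Its \emph{test law} $\nu_F$ is the distribution of $(X,Y,\hat F(X))$. The training and test errors are the integrals of $\one[y\ne z]$ against these laws, where $z$ is the last coordinate. So convergence of the laws implies convergence of the errors.

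The limits will be described by two probability kernels on $[C]$. The kernel $P(z|\bx,y)$ gives the prediction on a training point, and may depend on its label. The kernel $Q(z|\bx)$ gives the prediction on a new point. Let $\Dcal P$ and $\Dcal Q$ be the resulting laws of $(X,Y,Z)$, and define
\[
J(P,Q):=\KL(\Dcal P\,\|\,\Dcal Q)=\E\,\KL\big(P(\cdot|X,Y)\,\|\,Q(\cdot|X)\big)~.
\]
Memorization corresponds to the kernel $\Id(z|\bx,y)=\one[z=y]$, for which
\begin{equation}\label{eq:cross}
J(\Id,Q)=\E\log\frac1{Q(Y|X)}=H+\E\,\KL\big(\eta(\cdot|X)\,\|\,Q(\cdot|X)\big)~.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (\ref{eq:regular}), and fix a budget of rate $\alpha$.
\begin{enumerate}
\item[(a)] Almost surely the following holds. Every sequence of networks $F_N\in\Fcal_N$, defined for infinitely many $N$ and depending arbitrarily on the data, has a subsequence along which
\begin{equation}\label{eq:limit}
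\hat\nu_{F_N}\to\Dcal P\qquad\text{and}\qquad\nu_{F_N}\to\Dcal Q
\end{equation}
for some kernels with $J(P,Q)\le\alpha$.
\item[(b)] If $J(P,Q)\le\alpha$, then almost surely there are networks $F_N\in\Fcal_N$ that satisfy (\ref{eq:limit}).
\item[(c)] If $P=\Id$ and $J(\Id,Q)<\alpha$, then these networks can be chosen to memorize the samples for all large $N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:generalization}. Part (a) combines Theorem~\ref{thm:count} with a large deviation bound that loses no constant factor in the exponent. For (b) and (c), we draw the code of Stage II from $Q$, and choose codewords whose joint frequencies with the training labels follow $P$.

We can now state Theorem~\ref{thm:informal} formally.

\begin{corollary}\label{cor:smallest}
Assume (\ref{eq:regular}), and let $U_N^*$ be the least number of neurons in a memorizing network. Almost surely, $(U_N^*)^3/(6N)\to H$, and every sequence of memorizing networks $F_N$ with $(1+o(1))U_N^*$ neurons satisfies $\nu_{F_N}\to\Dcal\eta$. In particular,
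\[
\Pr\big(\hat F_N(X)\ne Y\big)\ \to\ 1-\E\sum_{y}\eta(y|X)^2~.
\]
Similarly, let $N^{1/3}\ll U_N\ll N^{1/2}$, and let $W_N^*$ be the least number of parameters in a memorizing network with at most $U_N$ neurons. Almost surely, $W_N^*U_N/N\to H$, and all networks attaining $W_N^*$ have the same limiting test law $\Dcal\eta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the budgets $(\infty,\lceil(6\alpha N)^{1/3}\rceil)$ for all rational $\alpha>0$. If $\alpha>H$, part (c) with $Q=\eta$ gives memorizing networks for all large $N$. Any limit of memorizing networks has zero training error, so it has $P=\Id$, and $J\ge H$ by (\ref{eq:cross}). By (a), a budget with $\alpha<H$ therefore contains a memorizing network for only finitely many $N$. This proves the first claim.

For each rational $\alpha>H$, the networks $F_N$ eventually lie in the budget of rate $\alpha$. By (a), every subsequence has a limit point, and each limit point satisfies $J(\Id,Q)\le H$. By (\ref{eq:cross}), this forces $Q=\eta$ almost everywhere. For the last claim, use the budgets $(\lceil\alpha N/U_N\rceil,U_N)$ instead.
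\end{proof}

In the limit, then, the predictions of a smallest network are distributed like a fresh draw of the label. Any other behavior on new inputs, whether better or worse, would cost $\Omega(N)$ additional bits, and a smallest network has no room for them.

\section{Varying the Size -- Double Descent}\label{sec:descent}

For independent label noise, Theorem~\ref{thm:main} gives the whole curve explicitly. Let $C=2$, let $f^*:\reals^d\to[2]$ be measurable, and let $Y$ be $f^*(X)$ flipped with probability $p\in(0,1/2)$, independently of $X$. The Bayes error is $p$, and $H=H_2(p)$. A \emph{minimizer} is a network in $\Fcal_N$ with the least training error.

\begin{theorem}\label{thm:descent}
Assume (\ref{eq:regular}), and fix a budget of rate $\alpha$. Almost surely:
\begin{enumerate}
\item If $\alpha\le H_2(p)$, let $\theta\in[0,p)$ solve $H_2(\theta)=H_2(p)-\alpha$. For every sequence of minimizers, the training error converges to $\theta$ and the test error converges to
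\[
p+(1-2p)\,\frac{p-\theta}{1-2\theta}~.
\]
\item If $\alpha>H_2(p)$, the minimizers have no training errors for large $N$. The infimum and supremum of their test errors converge to $p+(1-2p)q_-$ and $p+(1-2p)q_+$, where $q_-<p<q_+$ are the solutions of
\begin{equation}\label{eq:q}
p\log\frac1q+(1-p)\log\frac1{1-q}=\alpha~.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V=\one[Y\ne f^*(X)]$ and $T=\one[Z\ne f^*(X)]$, and consider a limit pair $(P,Q)$ from Theorem~\ref{thm:main}(a). Under $\Dcal Q$, the pair $(V,T)$ has law $\Ber(p)\times\Ber(q)$ for some $q$, and the test error is $p+(1-2p)q$. Under $\Dcal P$, let $q'=\Pr(T=1)$, and let $\theta'=\Pr(V\ne T)$ be the training error. The data processing inequality gives
\begin{equation}\label{eq:chain}
\alpha\ \ge\ I(V;T)+\KL\big(\Ber(q')\|\Ber(q)\big),\qquad
I(V;T)=H_2(p)-H(V\oplus T\,|\,T)\ \ge\ H_2(p)-H_2(\theta'),
\end{equation}
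where the mutual information and the entropy are taken under $\Dcal P$.

For the first part, let $T\sim\Ber(q_0)$ with $q_0=(p-\theta)/(1-2\theta)$, and let $V$ be $T$ flipped independently with probability $\theta$. Then $V\sim\Ber(p)$ and $I(V;T)=\alpha$. The law of $T$ given $V$ and the marginal law of $T$ define kernels with $J=\alpha$ and training error $\theta$. By Theorem~\ref{thm:main}(b), every limit of minimizers has $\theta'\le\theta$. Hence equality holds throughout (\ref{eq:chain}). This means that $\theta'=\theta$, that $q'=q$, and that $V\oplus T$ is independent of $T$. So $p=q(1-\theta)+(1-q)\theta$, that is, $q=q_0$.

For the second part, let $Q$ flip $f^*$ with a rational probability $q\in(q_-,q_+)$. Then $J(\Id,Q)<\alpha$, and Theorem~\ref{thm:main}(c) gives memorizing networks with limiting error $p+(1-2p)q$. Conversely, any limit of minimizers has $T=V$ under $\Dcal P$. The first inequality in (\ref{eq:chain}) then says that the left side of (\ref{eq:q}) is at most $\alpha$, so $q\in[q_-,q_+]$.
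\end{proof}

The error of the best minimizer therefore rises from $p$ to $2p(1-p)$, peaks exactly at the interpolation threshold, and then descends to $p$, with $q_-\sim2^{-\alpha/p}$ as $\alpha\to\infty$. Memorization with vanishing excess error is impossible with $O(N^{1/3})$ neurons, and possible whenever $U_N/N^{1/3}\to\infty$. Past the threshold, size alone no longer determines the error, since $q_+\to1$. For $p=0.1$ the limits are, after rounding:

\begin{center}
\begin{tabular}{l|cccc}
$U_N/U_N^*$ & $0.5$ & $0.8$ & $1$ & $1.25$\\\hline
training error & $0.082$ & $0.037$ & $0$ & $0$\\
test error & $0.117$ & $0.154$ & $0.180$ & from $0.101$ to $0.47$
\end{tabular}
\end{center}

\section{Counting Only the Parameters}\label{sec:parameters}

If we minimize the number of parameters with no limit on the neurons, then $W$ and $U$ may have the same order. The parameters spent on extracting bits are then no longer negligible, and we do not know the exact constant. Still, the same approach gives the following.

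\begin{theorem}\label{thm:parameters}
There is an absolute constant $c$ with the following property. Assume (\ref{eq:regular}), and let $F_N$ have the fewest parameters among all memorizing networks, or among all layered memorizing networks. Almost surely, every limit point of $\nu_{F_N}$ has the form $\Dcal Q$ with $J(\Id,Q)\le cH$.
\end{theorem}

The proof is in Appendix~\ref{app:parameters}. In the setting of Section~\ref{sec:descent}, it follows that the left side of (\ref{eq:q}) is at most $cH_2(p)$. Since $H_2(p)\le p\log(e/p)$, every limiting test error equals $p+(1-2p)q$ with $(p/e)^c\le q\le2cH_2(p)$. Thus the overfitting is tempered: the excess error stays positive as $N\to\infty$, but it vanishes as $p\to0$.

\section{Conclusions}

We showed that ReLU networks with $U$ neurons behave, to first order, like an optimal code of $U^3/6$ bits. This determines their VC dimension, their interpolation threshold, and their possible training and test errors around that threshold. In particular, the smallest memorizing networks generalize as the nearest neighbor rule does.

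The exact constants rely on skip connections and on $W/U\to\infty$. It remains open whether the nearest neighbor limit also holds for the smallest layered networks, or for the networks with the fewest parameters. Our results also concern all networks of a given size, rather than a training algorithm. It would be interesting to know which of the behaviors in Theorem~\ref{thm:main} gradient methods can reach.

\begin{thebibliography}{99}\small
\bibitem{ab} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 1998.
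\bibitem{baum} E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity}, 1988.
\bibitem{belkin} M.~Belkin, D.~Hsu, S.~Ma, and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 2019.
\bibitem{br} M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling. \emph{FOCS}, 1994.
\bibitem{coverhart} T.~M. Cover and P.~E. Hart. Nearest neighbor pattern classification. \emph{IEEE Trans.\ Information Theory}, 1967.
\bibitem{coverthomas} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem{devroye} L.~Devroye. Bounds for the uniform deviation of empirical measures. \emph{Journal of Multivariate Analysis}, 1982.
\bibitem{dgl} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{dp} M.~Dietzfelbinger and R.~Pagh. Succinct data structures for retrieval and approximate membership. \emph{ICALP}, 2008.
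\bibitem{de} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem{ghosh} N.~Ghosh and M.~Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. \emph{SIAM J.\ Mathematics of Data Science}, 2023.
\bibitem{goldberg} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
\bibitem{harel} I.~Harel, W.~M. Hoza, G.~Vardi, I.~Evron, N.~Srebro, and D.~Soudry. Provable tempered overfitting of minimal nets and typical nets. \emph{NeurIPS}, 2024.
\bibitem{hastie} T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 2022.
\bibitem{huang} G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. \emph{IEEE Trans.\ Neural Networks}, 2003.
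\bibitem{lupanov} O.~B. Lupanov. On the synthesis of circuits from threshold elements (in Russian). \emph{Problemy Kibernetiki}, 1973.
\bibitem{mallinar} N.~Mallinar, J.~B. Simon, A.~Abedsoltan, P.~Pandit, M.~Belkin, and P.~Nakkiran. Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. \emph{NeurIPS}, 2022.
\bibitem{manoj} N.~S. Manoj and N.~Srebro. Shortest program interpolation learning. \emph{COLT}, 2023.
\bibitem{mei} S.~Mei and A.~Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. \emph{Comm.\ Pure and Applied Mathematics}, 2022.
\bibitem{nakkiran} P.~Nakkiran and Y.~Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092, 2020.
\bibitem{park} S.~Park, J.~Lee, C.~Yun, and J.~Shin. Provable memorization via deep neural networks using sub-linear parameters. \emph{COLT}, 2021.
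\bibitem{pippenger} N.~Pippenger. Information theory and the complexity of Boolean functions. \emph{Mathematical Systems Theory}, 1977.
\bibitem{rajput} S.~Rajput, K.~Sreenivasan, D.~Papailiopoulos, and A.~Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. \emph{NeurIPS}, 2021.
\bibitem{siegel} J.~W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834.
\bibitem{sontag} E.~D. Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. \emph{Neural Computation}, 1997.
\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{vardi} G.~Vardi, G.~Yehudai, and O.~Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR}, 2022.
\bibitem{vershynin} R.~Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. \emph{SIAM J.\ Mathematics of Data Science}, 2020.
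\bibitem{yang} X.~Yang and Y.~Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
\bibitem{yun} C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:memorization}}\label{app:memorization}

We call a Boolean circuit or a subnetwork \emph{small} if its size is $(\log N)^{O(1)}$. For our budgets this is the same as $(\log U)^{O(1)}$. Subnetworks may have several outputs. Each of the following operations costs $O(1)$ neurons and parameters:
\begin{itemize}
\item Boolean gates, through $\sigma(g+g'-1)$ and $\sigma(1-g)$. Hence small circuits give small subnetworks.
\item Comparison of integers, through $\one[m>m']=\sigma(m-m')-\sigma(m-m'-1)$.
\item Multiplication of a bit $g$ by a real number $y$ with $|y|\le L$, through
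\[
gy=\sigma\big(y-L(1-g)\big)-\sigma\big(-y-L(1-g)\big)~.
\]
\end{itemize}
By the last item, a small subnetwork computes $2^m$ from the binary digits of an integer $0\le m\le U^{O(1)}$: for the digit $g$ of weight $2^r$, replace $y$ by $y+(2^{2^r}-1)gy$. Negative exponents are handled by a constant shift.

\subsection{Stage I: Computing a key}

For an integer $s\ge1$, let $\Gcal_s$ be the partition of $\reals^d$ into the half-open dyadic cubes of side $2^{-s}$ in the box $[-2^s,2^s)^d$, together with the complement of the box. For $\bx$ in the box, its key $\kappa(\bx)\in\{0,1\}^\ell$, where $\ell=d(2s+1)$, lists the binary digits of the integers $\lfloor2^s(x_j+2^s)\rfloor$ for $j\in[d]$. The key identifies the cube that contains $\bx$.

\begin{lemma}\label{lem:key}
Let $s=O(\log N)$. There are small networks $\kappa_\tau$, $\tau>0$, with a size bound independent of $\tau$, such that each $\bx$ in the box satisfies $\kappa_\tau(\bx)=\kappa(\bx)$ for all sufficiently small $\tau$.
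\end{lemma}

\begin{proof}
Each digit has the form $\one[z\ge0]$, where $z$ is an affine function of $\bx$ and the more significant digits. Replace it by $\sigma(z/\tau+1)-\sigma(z/\tau)$. This is exact unless $-\tau<z<0$, and the claim follows by induction on the digits.
\end{proof}

\subsection{Stage II: Encoding the labels in a table}

The next lemma is more general than Theorem~\ref{thm:memorize} requires, since we also use it for Theorem~\ref{thm:main}. There, $\omega$ will describe the test distribution.

\begin{lemma}\label{lem:code}
Fix a finite set $\Gcal$, numbers $0\le\beta<\beta'$, and kernels $P(z|G,y)$ and $Q(z|G)$ on $[C]$, for $G\in\Gcal$ and $y\in[C]$. Suppose that the values of $Q$ are positive dyadic rationals. Let $\ell=O(\log N)$, and let $\kappa\mapsto G(\kappa)\in\Gcal$ be computed by a small circuit on $\{0,1\}^\ell$. Let $\kappa_1,\dots,\kappa_N$ be distinct keys with labels $y_i$, such that
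\[
\sum_{i=1}^Nc_i\le\beta N,\qquad\text{where}\quad c_i:=\KL\big(P(\cdot|G(\kappa_i),y_i)\,\|\,Q(\cdot|G(\kappa_i))\big)~.
\]
Let $\omega(\kappa,y)\in[0,N^{-3}]$ have total sum at most $1$. Put $M=\lfloor N/\log^2N\rfloor$ and $b=\lfloor\beta'N/M\rfloor$.

For all large $N$, there are words $v_1,\dots,v_M\in\{0,1\}^b$ and small circuits $\addr:\{0,1\}^\ell\to[M]$ and $Z:\{0,1\}^b\times\{0,1\}^\ell\to[C]$, such that $f(\kappa):=Z(v_{\addr(\kappa)},\kappa)$ satisfies the following for all $G,y,z$:
\begin{enumerate}
\item[(i)] Among the $N_{G,y}$ indices with $G(\kappa_i)=G$ and $y_i=y$, the number with $f(\kappa_i)=z$ is within $M$ of $N_{G,y}P(z|G,y)$. It is zero if $P(z|G,y)=0$.
\item[(ii)] $\big|\sum_{\kappa:\,G(\kappa)=G}\omega(\kappa,y)\big(\one[f(\kappa)=z]-Q(z|G)\big)\big|\le M/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=N/M\sim\log^2N$ and $\epsilon=(\beta'-\beta)/4$. Recall that the values of a uniformly random polynomial of degree less than $k$ over a finite field are uniform and $k$-wise independent. Over $\mathbb F_{2^m}$, any such polynomial is evaluated by a circuit of size $(km)^{O(1)}$.

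\emph{The buckets.} Take a random polynomial over $\mathbb F_{2^\ell}$ with $k=2\lceil\log N\rceil$. Let $\addr(\kappa)$ be its value at $\kappa$, read as an integer and reduced modulo $M$. Since $2^\ell\ge N$, each address has probability at most $1/M+1/N=(1+o(1))/M$. The $c_i$ are bounded by a constant, because $Q$ is positive. By Lemma~\ref{lem:tail}, a given bucket violates one of the inequalities
\begin{equation}\label{eq:load}
\#\{i\text{ in the bucket}\}\le2n,\qquad\sum_{i\text{ in the bucket}}c_i\le(\beta+\epsilon)n
\end{equation}
with probability at most $(O(1/\log N))^{\log N}=o(1/N)$. We fix $\addr$ so that (\ref{eq:load}) holds for all buckets.

\emph{The code.} Now let $k=2\max\{b,\lceil2n\rceil\}$, and take a random polynomial of degree less than $k$ over $\mathbb F_{2^{b+\ell}}$. Use a constant number of bits of its value at $(v,\kappa)$ to produce a label $Z(v,\kappa)$ with law $Q(\cdot|G(\kappa))$. These labels are $k$-wise independent.

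Fix a bucket, and group its samples by the pair $(G,y)$. For a group of size $m\ge1$, round the numbers $mP(z|G,y)$ up or down to integers $m\hat P(z)$ whose sum is $m$. Call a word $v$ \emph{good} if, in every group, the labels $Z(v,\kappa_i)$ have exactly these counts. By the method of types \cite[Theorem 11.1.4]{coverthomas}, a group has the required counts with probability at least
\[
(m+1)^{-C}\,2^{-m\KL(\hat P\|Q(\cdot|G))}~.
\]
The function $\KL(\cdot\|Q(\cdot|G))$ is bounded and uniformly continuous, and $m\le2n$. So replacing $\hat P$ by $P(\cdot|G,y)$ changes the exponent by $o(n)$. There are $O(1)$ groups, and for a fixed $v$ all the labels in the bucket are independent. By (\ref{eq:load}), each word is therefore good with the same probability $p_0\ge2^{-(\beta+2\epsilon)n}$.

Since $k\ge4n$, these events are pairwise independent over $v$. By Chebyshev's inequality, the bucket has no good word with probability at most $1/(2^bp_0)\le2^{-\epsilon n}=o(1/N)$. So with probability $1-o(1)$ every bucket has a good word. Choosing these words gives (i).

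\emph{The other keys.} Fix $G,y,z$, an address $j$ and a word $v$, and consider
\[
\sum_{\kappa:\ G(\kappa)=G,\ \addr(\kappa)=j}N^3\omega(\kappa,y)\,\one[Z(v,\kappa)=z]~.
\]
The terms lie in $[0,1]$, and the mean is at most $N^3$. By Lemma~\ref{lem:tail}, the sum deviates from its mean by more than $N^2$ with probability at most $8(2k/N)^{k/2}\le8(2k/N)^b$. There are $O(M2^b)$ such sums, and $M(4k/N)^b\to0$. So with probability $1-o(1)$ none of them deviates. Dividing by $N^3$ and summing over $j$ gives (ii), for every choice of the words.
\end{proof}

\subsection{Stage III: Storing the table in the weights}

\begin{lemma}\label{lem:memory}
Let $U\to\infty$, $W/U\to\infty$ and $1\le b\le(\log U)^{O(1)}$. There is $M_0$ with $M_0b\ge(1-o(1))K(W,U)$ such that the following holds. For any $M\le M_0$ and any $v_1,\dots,v_M\in\{0,1\}^b$, some network with at most $(1+o(1))U$ neurons and $(1+o(1))\bar W$ parameters maps the binary digits of each $m\in[M]$ to the bits of $v_m$.
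\end{lemma}

\begin{proof}
Let $t=\lfloor\sqrt{\bar W/U}\rfloor$. Then $t\to\infty$, $tU=o(\bar W)$ and $t+b=o(S)$. Split $[U]$ into consecutive blocks of size $t$, the last possibly shorter. Let $\varphi(z)=1-2|z|$ be the tent map, and write $\varphi^n$ for its $n$-th iterate.

\emph{Addresses.} Split $[S]$ into at most $\lceil\log U\rceil$ intervals $(s,s']$ of length at most $\lceil S/\log U\rceil$. A \emph{slot} is a triple $(i,j,n)$ such that, for the interval $(s,s']$ that contains $i$,
\[
1\le j\le s-t,\qquad n\in\{0,b,2b,\dots\},\qquad n+b\le U-s'-t~.
\]
In particular, $j$ lies in an earlier block than $i$. Let $M_0$ be the number of slots, and put $\Delta=\lceil S/\log U\rceil+t+b=o(S)$. By (\ref{eq:Kform}),
\[
M_0b\ \ge\ \sum_{i\le S}\sigma(i-\Delta)\,\sigma(U-i-\Delta)\ \ge\ \sum_{i\le S}i(U-i)-\Delta SU\ =\ (1-o(1))K(W,U)~.
\]
The slots form a union of $O(\log U)$ product sets. So a small circuit, using comparisons and integer division, maps the addresses in $[M_0]$ bijectively to the slots.

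\emph{Stored weights.} Consider a pair $(i,j)$ that occurs in a slot. By Lemma~\ref{lem:tent}, there is $\xi_{ij}\in[-1,1]$ with the following property. For every slot $(i,j,n)$ in use, the signs of $\varphi^n(\xi_{ij}),\dots,\varphi^{n+b-1}(\xi_{ij})$ spell its word, and these numbers have absolute value at least $2^{-U}$. Put $u_{ij}=(1-\xi_{ij})/2\in[0,1]$, and put $u_{ij}=0$ for all other pairs.

\emph{Control signals.} Let $\varepsilon=2^{-4U}$ and $\Lambda=8\varepsilon^{-U}$. Given the slot $(i,j,n)$, set
\[
\rho=U+1-n,\qquad a=2^{-\rho},\qquad A=a\varepsilon^{-i}~.
\]
For each block $B$, define a polynomial of degree at most two in $k$:
\[
\pi_B(k)=\begin{cases}
0 & \text{if $B$ comes after the block of $i$},\\
2^{-i}-2a-\Lambda(k-i)^2 & \text{if } i\in B,\\
2^{-j}-A-2a-\Lambda(k-j)^2 & \text{if } j\in B,\\
-\Lambda & \text{otherwise.}
\end{cases}
\]
One small subnetwork computes $a$, $A$, the block indices of $i$ and $j$, and the coefficients of these four polynomials. It holds each value as a difference of two neurons. Each block then selects its own three coefficients with $O(1)$ neurons and parameters, by comparing integers and multiplying by bits.

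\emph{The chain.} For $k\in[U]$, let $B$ be the block of $k$, and define the $k$-th main neuron by
\begin{equation}\label{eq:neuron}
h_k=\sigma\big(z_k+e_k+\pi_B(k)\big),\qquad
z_k=2A+2a-2^{-k}-2\sum_{l<k}h_l,\qquad
e_k=\varepsilon^k\sum_{l<k}u_{kl}h_l~.
\end{equation}
Define $z_{U+1}$ by the same formula. The argument of $\sigma$ is an affine function of the control neurons and the earlier main neurons, with coefficients that do not depend on the address. After each block, we insert one neuron that holds the sum of all the main neurons so far. Then $z_k$ requires only $t+O(1)$ parameters. The terms $e_k$ require at most $S^2/2\le\bar W$ parameters in total. Apart from small subnetworks, we have used $U+O(U/t)$ neurons and $\bar W+O(tU)$ parameters, as required.

\emph{Selecting the weight.} Let $k_0\le i+t$ be the first index after the block of $i$. We claim that
\[
h_j=A,\qquad h_i=au_{ij},\qquad h_k=0\ \text{ for all other } k<k_0~.
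\]
We use induction on $k$. If $k\notin\{i,j\}$, then $z_k+e_k\le3A+3a$ and $\pi_B(k)\le1-\Lambda$. Since $a\le1$ and $A\le\varepsilon^{-U}$, we get $h_k=0$. If $k=j$, then $e_j=0$ and $z_j+\pi_B(j)=A$. If $k=i$, then $z_i=2a-2^{-i}=-\pi_B(i)$ and $e_i=\varepsilon^iu_{ij}A=au_{ij}$. This proves the claim, and it follows that
\begin{equation}\label{eq:start}
2^{k_0}z_{k_0}=-1+2^{k_0-\rho}(1+\xi_{ij})~.
\end{equation}

\emph{Extracting the bits.} For $k\ge k_0$ we have $\pi_B(k)=0$, so (\ref{eq:neuron}) gives
\[
z_{k+1}=2^{-k-1}+z_k-2\sigma(z_k+e_k)~.
\]
Let $\bar z_k$ follow the same recursion with $e_k=0$, starting from $\bar z_{k_0}=z_{k_0}$. Then $\bar z_{k+1}=2^{-k-1}-|\bar z_k|$, that is, $2^{k+1}\bar z_{k+1}=\varphi(2^k\bar z_k)$. The definition of a slot ensures that $\rho\ge k_0$. By (\ref{eq:start}) and Lemma~\ref{lem:tent}, we get $2^\rho\bar z_\rho=\xi_{ij}$, and hence
\[
2^{U+1}\bar z_{U+1}=\varphi^n(\xi_{ij})~.
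\]
Also, $|\bar z_k|\le2^{-k}$ for all $k\ge k_0$.

It remains to bound the effect of the terms $e_k$. We show by induction on $k\ge k_0$ that $|z_k-\bar z_k|\le4U\varepsilon(k-k_0)$, and that $h_l\le1$ for all $l<k$ other than $j$. Both hold at $k_0$. If they hold at $k$, then, since $k>i$,
\[
0\le e_k\le\varepsilon^k(A+U)\le2U\varepsilon~.
\]
Thus $h_k\le\frac12+4U^2\varepsilon+2U\varepsilon\le1$. The map $z\mapsto z-2\sigma(z)$ is $1$-Lipschitz, so the error grows by at most $2e_k\le4U\varepsilon$. This completes the induction.

Finally, a small subnetwork computes $\zeta_r=\varphi^r(2^{U+1}z_{U+1})$ for $0\le r<b$. For large $U$,
\[
|\zeta_r-\varphi^{n+r}(\xi_{ij})|\le2^{b+U+1}\cdot4U^2\varepsilon\le2^{-U-1}~.
\]
So $\zeta_r$ has the correct sign, and $|\zeta_r|\ge2^{-U-1}$. The required bit is exactly $\sigma(2^{U+1}\zeta_r)-\sigma(2^{U+1}\zeta_r-1)$.
\end{proof}

\begin{corollary}\label{cor:fit}
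Fix a budget of rate $\alpha>\beta'$, and let $f$ be given by Lemma~\ref{lem:code}. For all large $N$ and every $\tau>0$, there is $F\in\Fcal_N$ such that $F(\bx)=f(\kappa(\bx))$ whenever $\kappa_\tau(\bx)=\kappa(\bx)$.
\end{corollary}

\begin{proof}
Choose $\lambda<1$ with $\lambda^3\alpha>\beta'$. By (\ref{eq:Kform}), $K(\lambda^2W_N,\lfloor\lambda U_N\rfloor)\sim\lambda^3\alpha N$. The table has $Mb\le\beta'N$ bits, so Lemma~\ref{lem:memory} stores it with at most $(\lambda+o(1))U_N$ neurons and $(\lambda^2+o(1))W_N$ parameters. Compose this network with the small subnetworks for $\kappa_\tau$, $\addr$ and $Z$, which fit in the rest of the budget.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memorize}}

After scaling the input, we may assume that $\delta=1$ and $r\le N^\gamma$. Choose $s=O(\log N)$ with $2^s>\max\{N^\gamma,\sqrt d\}$. Then all the samples lie in the box and have distinct keys. Choose $\log C<\beta<\beta'<\alpha$, and a dyadic distribution $Q$ on $[C]$ whose values are all at least $2^{-\beta}$. Apply Lemma~\ref{lem:code} with $|\Gcal|=1$, $P=\Id$ and $\omega=0$. By (i), $f(\kappa(\bx_i))=y_i$ for all $i$. Corollary~\ref{cor:fit}, with a sufficiently small $\tau$, gives the network. \qed

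\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:tent}
Let $\varphi(z)=1-2|z|$.
\begin{enumerate}
\item For any signs $s_0,\dots,s_{L-1}\in\{\pm1\}$ there is $\xi\in[-1,1]$ with $s_r\varphi^r(\xi)\ge2^{-L}$ for all $r<L$.
\item For $\xi\in[-1,1]$ and an integer $m\ge0$, we have $\varphi^m(-1+2^{-m}(1+\xi))=\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi_L=0$ and $\xi_r=s_r(1-\xi_{r+1})/2$. Then $\xi_r\in[-1,1]$ and $\varphi(\xi_r)=\xi_{r+1}$. For $r<L$, the number $\xi_r$ is an odd multiple of $2^{r-L}$ with sign $s_r$. So $\xi=\xi_0$ proves the first part. The second part holds because $\varphi(-1+y)=-1+2y$ for $y\le1$.
\end{proof}

\begin{lemma}[Bellare and Rompel \cite{br}, Lemma 2.3]\label{lem:tail}
Let $k\ge4$ be even, and let $\Sigma$ be a sum of $k$-wise independent random variables with values in $[0,1]$. Then for every $\Delta>0$,
\[
\Pr\big(|\Sigma-\E\Sigma|\ge\Delta\big)\le8\left(\frac{k\,\E\Sigma+k^2}{\Delta^2}\right)^{k/2}.
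\]
\end{lemma}

\section{Proofs from Section~\ref{sec:generalization}}\label{app:generalization}

Events that assert the existence of a network are projections of Borel sets. They are therefore measurable once the probability space is completed.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The only property of $\Fcal_N$ that we use is
\begin{equation}\label{eq:growth}
\log\Pi(N^2)\le(\alpha+o(1))N~,
\end{equation}
which follows from Theorem~\ref{thm:count}. We first show that for each bounded continuous $g$ on $\reals^d\times[C]^2$, almost surely,
\begin{equation}\label{eq:dv}
\limsup_{N\to\infty}\ \sup_{F\in\Fcal_N}\big[\hat\nu_F(g)-\log\nu_F(2^g)\big]\le\alpha~.
\end{equation}
As in \cite{devroye}, we use an auxiliary sample of size $N^2$. Draw a pool of $m=N^2$ independent samples from $\Dcal$, and then draw $N$ indices from $[m]$ uniformly and independently. The indices are distinct with probability at least $1/2$. Conditioned on this event, the selected samples have law $\Dcal^N$. So the probability of any event for the true training set is at most twice its probability for the selected samples.

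Let $\nu'_F$ be the empirical law of $(\bx,y,\hat F(\bx))$ on the pool, and fix $\epsilon>0$. Given the pool, each fixed $F$ satisfies $\E\,2^{N\hat\nu_F(g)}=\nu'_F(2^g)^N$. We apply Markov's inequality and a union bound over the at most $\Pi(m)$ labelings of the pool. With probability at least $1-\Pi(m)2^{-(\alpha+\epsilon)N}$,
\[
\hat\nu_F(g)-\log\nu'_F(2^g)\le\alpha+\epsilon\qquad\text{for all }F\in\Fcal_N~.
\]
Next we use the standard uniform deviation bound \cite[Theorem 29.1]{dgl}. If a class of $[0,1]$-valued functions has at most $\Pi(m)$ restrictions to any $m$ points, then some empirical mean deviates from its expectation by more than $\epsilon'$ with probability at most $8\Pi(m)e^{-m\epsilon'^2/128}$. The function $2^g$ is bounded above and away from zero. Hence, with probability at least $1-8\Pi(m)e^{-\Omega(N^2)}$,
\[
\log\nu'_F(2^g)\le\log\nu_F(2^g)+\epsilon\qquad\text{for all }F\in\Fcal_N~.
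\]
By (\ref{eq:growth}), both failure probabilities are summable in $N$. The Borel--Cantelli lemma gives (\ref{eq:dv}).

Fix a countable, uniformly dense set of compactly supported continuous functions $g$. Almost surely, (\ref{eq:dv}) holds for all of them, and the empirical law of the samples converges to $\Dcal$. Fix such an outcome and any sequence $F_N$.

The laws $\hat\nu_{F_N}$ are tight, so they converge along a subsequence. The $(\bx,y)$-marginal of the limit is $\Dcal$, so the limit is $\Dcal P$ for some kernel $P$. Let $\mu$ be the law of $X$. Along a further subsequence, for each $z$, the functions $\one[\hat F_N(\cdot)=z]$ converge weakly in $L^2(\mu)$ to a function $Q(z|\cdot)$. These functions are non-negative and sum to one almost everywhere. For every bounded continuous $g$,
\[
\nu_{F_N}(g)=\sum_z\int\one[\hat F_N(\bx)=z]\sum_y\eta(y|\bx)g(\bx,y,z)\,d\mu(\bx)\ \to\ \Dcal Q(g)~.
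\]
This proves (\ref{eq:limit}). By (\ref{eq:dv}), we have $\Dcal P(g)-\log\Dcal Q(2^g)\le\alpha$ for every $g$ in our countable set. By uniform approximation and then dominated convergence, the same holds for all bounded continuous $g$. The supremum of the left side over these $g$ equals $\KL(\Dcal P\|\Dcal Q)$, by the Donsker--Varadhan formula \cite[Lemma 1.4.3]{de}. Hence $J(P,Q)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
We measure distances between laws in the bounded Lipschitz metric, which induces weak convergence. It suffices to prove the following for each $\epsilon>0$: almost surely, for all large $N$, some $F\in\Fcal_N$ has training and test laws within $O(\epsilon)$ of $\Dcal P$ and $\Dcal Q$. In case (c), this $F$ must also memorize the samples.

\emph{Simplifying the kernels.} If $J(P,Q)=\alpha$, replace $P$ by $(1-\epsilon)P+\epsilon Q$. By convexity this makes $J<\alpha$. This step is not needed in case (c). Next, replace $Q$ by $(1-\epsilon')Q+\epsilon'/C$, which increases $J$ by at most $-\log(1-\epsilon')$. For a small enough $\epsilon'\le\epsilon$ we still have $J<\alpha$, and now $Q$ is bounded away from zero.

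For $r\ge1$ and $G\in\Gcal_r$, let $P_r(\cdot|G,y)$ be the average of $P(\cdot|X,y)$ given $X\in G$ and $Y=y$. Let $Q_r(\cdot|G)$ be a dyadic distribution within $2^{-r}$ of the average of $Q(\cdot|X)$ given $X\in G$, with all values at least $\epsilon'/(2C)$. When the conditioning event has probability zero, take $P_r=\Id$, and any dyadic $Q_r$ with this lower bound. Note that $P=\Id$ implies $P_r=\Id$.

The partitions $\Gcal_r$ are nested and generate the Borel sets. By martingale convergence, $P_r\to P$ and $Q_r\to Q$ almost everywhere. By bounded convergence, $J(P_r,Q_r)\to J(P,Q)$. We fix $r$ so large that:
\begin{itemize}
\item $J(P_r,Q_r)<\alpha$;
\item $\Dcal P_r$ and $\Dcal Q_r$ are within $\epsilon$ of $\Dcal P$ and $\Dcal Q$;
\item the cubes of $\Gcal_r$ have diameter at most $\epsilon$, and its unbounded cell has probability at most $\epsilon$.
\end{itemize}
We then fix $J(P_r,Q_r)<\beta<\beta'<\alpha$.

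\emph{Constructing the network.} By (\ref{eq:regular}), there is $s=O(\log N)$, $s\ge r$, such that each of the following events has probability at most $N^{-6}$: that $X$ is outside $[-2^s,2^s)^d$, and that $X$ and $X'$ lie in the same cube of $\Gcal_s$. In particular, each cube has probability at most $N^{-3}$. By the Borel--Cantelli lemma, almost surely, for all large $N$ the samples lie in the box and have distinct keys. By the strong law of large numbers, the costs $c_i$ associated with $(P_r,Q_r)$ eventually have average at most $\beta$.

We apply Lemma~\ref{lem:code} with $\Gcal=\Gcal_r$, the kernels $P_r$ and $Q_r$, and $\omega(\kappa,y)=\Pr(\kappa(X)=\kappa,\,Y=y)$. Since $\Gcal_s$ refines $\Gcal_r$, a small circuit finds the cell of $\Gcal_r$ from the key. By Lemma~\ref{lem:key} and dominated convergence, we can choose $\tau$ so that $\kappa_\tau$ is exact on all the samples and on a set of probability at least $1-1/N$. Let $F\in\Fcal_N$ be the network given by Corollary~\ref{cor:fit}.

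Consider the finitely many sets $G\times\{y\}\times\{z\}$ with $G\in\Gcal_r$. By (i) and the strong law of large numbers, $\hat\nu_F$ and $\Dcal P_r$ differ by $o(1)$ on each of them. By (ii), so do $\nu_F$ and $\Dcal Q_r$. By the choice of $r$, the two laws of $F$ are within $O(\epsilon)+o(1)$ of $\Dcal P$ and $\Dcal Q$. Finally, if $P=\Id$, then the last sentence of (i) gives $F(\bx_i)=y_i$ for all $i$.
\end{proof}

\section{Proof from Section~\ref{sec:parameters}}\label{app:parameters}

\begin{proof}[Proof of Theorem~\ref{thm:parameters}]
Fix a rational $\alpha>H$. The proof of Theorem~\ref{thm:main}(c), with $Q=\eta$, encodes the samples for all large $N$ in a table of $Mb\le\alpha N$ bits. We replace Stage III by a layered network that first selects a number and then extracts its bits, as in \cite{vardi}.

Let $R=\lceil\sqrt{Mb}\rceil$ and $L=b\lceil R/b\rceil$. By Lemma~\ref{lem:tent}, we can store the table in numbers $\xi_1,\dots,\xi_R\in[-1,1]$, with $L/b$ words in each. From the address, a small subnetwork computes the index $i$ of the relevant number and the value $2^{n-L}$, where $n$ is the position of the first bit of the word. A layered network of constant width and depth $O(R)$ accumulates
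\[
\zeta=-1+\sum_{g=1}^R(1+\xi_g)\,\one[i=g]\,2^{n-L}~.
\]
Another $O(L)$ layers of constant width compute $\varphi^L(\zeta)$, which equals $\varphi^n(\xi_i)$ by Lemma~\ref{lem:tent}. We carry the key through these layers as a single integer. A small subnetwork then recovers the digits of the key, reads the word, and evaluates $Z$. Small subnetworks remain small when we make them layered, by copying values through pairs of neurons. So the network has at most $W_N:=\lceil c_0\sqrt{\alpha N}\rceil$ parameters for all large $N$, where $c_0$ is an absolute constant.

Hence $F_N$ has at most $W_N$ parameters. A neuron with no incoming parameter is identically zero and can be deleted, so $F_N\in\Fcal(W_N,W_N)$. Since $K(W_N,W_N)\le W_N^2$, Theorem~\ref{thm:count} gives (\ref{eq:growth}) with $c_0^2\alpha$ in place of $\alpha$. The proof of Theorem~\ref{thm:main}(a) now shows that every limit point satisfies $J(\Id,Q)\le c_0^2\alpha$. Letting $\alpha$ decrease to $H$ proves the theorem with $c=c_0^2$.
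\end{proof}

\end{document}
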